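# Dynamic Information Design: Optimal Sequential Disclosure to a Detector with a Private Delay Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal watches a two-state Markov chain that jumps from a good state to an absorbing bad state. He commits to a disclosure rule in order to postpone the alarm of a forward-looking detector. Farhadi and Teneketzis solved this problem when the detector's delay cost is known. We let the cost be her private information, independent of the chain and drawn from any distribution bounded away from zero. The principal may screen her with menus, and ties are broken in his favor.

For the infinite horizon we determine an optimal mechanism. It asks for no report, uses two messages, and never raises the detector's belief in the good state from one period to the next. For a finite horizon $T$, the same mechanism is optimal up to an error exponentially small in $T$. For bounded costs, we give a necessary and sufficient condition under which the Farhadi–Teneketzis mechanism for the highest cost is exactly optimal at all horizons, priors and jump rates. A known cost satisfies this condition, so their theorem is a special case. Finally, at the infinite horizon their class of mechanisms always secures half of the optimum, and this fraction is sharp.

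## 1 Introduction

In many systems the party that sees the state is not the party that acts on it. Information design asks how the informed party should release what he knows. Mechanism design asks how he should elicit what the other party knows. When both sides hold private information and the state changes over time, the two questions must be answered together.

Farhadi and Teneketzis [1] posed a basic dynamic information design problem, built on Bayesian quickest detection [17]. A principal (he) observes when a system breaks down. A detector (she) hears only his messages, and trades off a false alarm against a cost $c$ per period of delay. The principal wants the alarm to come late. The main theorem of [1] says that a *time-based prioritized* mechanism is optimal: it is uninformative up to a date, randomizes at that date, and is truthful afterwards.

That date is computed from $c$, which an attacker or a service provider will rarely know. In this paper $c$ is known only to the detector. She may then misreport it and later disobey the recommendations meant for the type she claimed to be. We solve this problem for the infinite horizon, solve it up to an exponentially small error for finite horizons, and measure how far the mechanisms of [1] remain optimal.

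### 1.1 Review of Related Works

**Static problems.** Concavification goes back to Aumann and Maschler [2] and Kamenica and Gentzkow [3]. Kolotilin, Mylovanov, Zapechelnyuk and Li [4] show that menus are equivalent to public signals for a privately informed receiver with two actions and linear payoffs. With more actions this can fail [5]. We borrow from [4] the idea of reading a distribution of beliefs from the curvature of the receiver's value as a function of her type. The underlying envelope argument is standard in screening [6].

**Dynamic problems with myopic receivers.** Ely [7] and Renault, Solan and Vieille [8] characterize the sender's value by a concavified Bellman equation. Ashkenazi-Golan et al. [9] find optimal two-state policies that alternate between silence and binary splitting. Our equation (6) is the undiscounted form of the equation in [7, 8], and our mechanism is a splitting policy of this kind. What is new is that the equation gives the value against a forward-looking, privately informed detector who can be offered menus.

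**Dynamic problems with forward-looking receivers.** Information serves as a reward in [10, 11, 12, 13]. Koh, Sanguanmoo and Zhong [14] develop a general duality method for persuasion and stopping, which also accommodates evolving states. It takes the receiver's preferences as known, as does [1]. Privately informed receivers appear in Au [15] and in Saeedi, Shen and Shourideh [16], who treat public messages to two types with different priors. In both papers the state is fixed. We know of no earlier solution of the problem of [1] with a private cost.

### 1.2 Contribution

Throughout, the cost is independent of the chain and bounded away from zero, and ties favor the principal.

1. Theorem 1 gives an optimal mechanism for the infinite horizon, among all mechanisms with reports. At a finite horizon $T$ it loses at most an amount exponentially small in $T$. For finitely many types, a finite algorithm computes it.
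2. Theorem 2 gives conditions under which a time-based prioritized mechanism is exactly optimal, at finite horizons as well. It contains Theorem 1 of [1].
3. Theorem 3 shows that, at the infinite horizon, the optimum is at most twice the best time-based prioritized value. Two types suffice to approach this factor.

We do not determine the exact finite-horizon optimum for every cost distribution.

### 1.3 Organization of the Paper

Section 2 presents the model and Section 3 the design problem. Section 4 states and proves the main theorem. Section 5 discusses its features and compares it with [1]. The lemmas and Theorems 2 and 3 are proved in Appendices A–H.

## 2 Model

The horizon is $T\in\{1,2,\dots\}\cup\{\infty\}$. A Markov chain $s_t\in\{g,b\}$ starts in $g$ with probability $\mu\in(0,1]$. In each later period it moves from $g$ to the absorbing state $b$ with probability $q\in(0,1)$. Let $\theta$ be the first time in $b$, with $\theta=T+1$ if there is none.

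The principal observes $s_t$, and the detector does not. She declares the jump at a time $\tau$, where $\tau=T+1$ means that she never does. The principal's utility is $\tau-1$, and her cost is

$$1_{\{\tau<\theta\}}+c\,(\tau-\theta)^+. \tag{1}$$

Her *type* $c$ is private and independent of the chain. It has distribution function $F$, and $c\ge c_{\min}>0$ almost surely. The model of [1] is the case where $T$ is finite and $F$ is a point mass.

We write

$$G_t=\mu(1-q)^{t-1},\qquad p(c)=\frac{c}{c+q},\qquad S(x)=\mathbb P\big(p(c)\le x\big),\qquad y_c=\frac1q+\frac1c=\frac1{q\,p(c)}. \tag{2}$$

Thus $G_t=\mathbb P(\theta>t)$ for $t\le T$. We call $p(c)$ the *threshold* of type $c$. The function $S$ is nondecreasing and upper semicontinuous on $[0,1]$, vanishes near $0$, and satisfies $S(p(c))=F(c)$. Our conventions are $G_\infty=0$, $1/\infty=0$ and $F(\infty)=p(\infty)=1$.

**Remark 1.** Before the last period, a detector with belief $x$ in the good state weakly prefers declaring tomorrow to declaring today exactly when $x\ge p(c)$. Unlike the myopic receiver of [7], she need not follow this rule. She may wait below her threshold because she expects information later, and the mechanism of [1] relies on this.

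## 3 The Dynamic Information Design Problem

### 3.1 Problem Formulation

The principal commits to a mechanism $\boldsymbol\rho$. Each period $t$ has three stages.

1. The detector may send a report.
2. The principal sends a message $m_t$, whose law may depend on $s_{1:t}$, on earlier messages and on all reports so far.
3. The detector declares or stays silent.

The report and message spaces are arbitrary, so menus are included. A mechanism is *public* if it uses no reports.

A strategy of the detector specifies her reports and her stopping rule, possibly at random. All types have the same strategies available. For a strategy, put

$$\alpha=\mathbb P(\tau<\theta),\qquad D=\mathbb E(\tau-\theta)^+,\qquad N=\mathbb E[\tau-1],\qquad g_t=\mathbb P(\tau>t,\ \theta>t),$$

with $g_\infty=0$. The event $\{\tau>t\}$ depends only on $s_{1:t}$ and on randomness independent of the chain. Hence $\mathbb P(\theta=t+1,\tau>t)$ equals $qg_t$ for $t<T$, and it equals $g_T$ for $t=T$. Summing over $t$ gives the first identity below. Splitting $\mathbb P(\tau>t)$ according to the state gives the second:

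$$\mu-\alpha=q\sum_{t\le T}g_t+(1-q)g_T,\qquad N=D+\sum_{t\le T}g_t. \tag{3}$$

A *best response* of type $c$ minimizes $\alpha+cD$. Let $U_T(\boldsymbol\rho)$ be the supremum of $\int N\,dF$ over measurable choices of a best response for each type. Ties therefore favor the principal, as in the obedience constraints of [1]. His problem, over mechanisms that admit such a choice, is

$$U_T^*=\sup_{\boldsymbol\rho}U_T(\boldsymbol\rho). \tag{P}$$

### 3.2 Features of the Problem

With a known cost, the principal never needs to induce a false alarm [1, Lemma 3]. With a private cost he may prefer to let impatient types raise false alarms, so as to hold patient types longer. He must also deter every combination of misreporting and disobedience.

The following change of variables makes this manageable. By (3),

$$H:=D+\frac{\mu-\alpha}{q}=N+\frac{1-q}{q}\,g_T, \tag{4}$$

$$\frac{\alpha+cD}{c}+\frac\mu q=H+y_c\,\alpha. \tag{5}$$

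So type $c$ minimizes $H+y_c\alpha$. She acts as a buyer of reductions in the false alarm probability, who values each unit at $y_c$ and pays $H$. The principal receives at most $H$, and exactly $H$ when $T=\infty$. His prices are limited because she can also reduce $\alpha$ on her own, by waiting one more period.

## 4 An Optimal Sequential Information Disclosure Mechanism

Let $\mathcal C$ be the set of concave nondecreasing functions $f$ on $[0,1]$ with $f(0)=0$ and $\sup_{x>0}f(x)/x<\infty$. Write $\operatorname{cav}$ for the least concave majorant on $[0,1]$.

**Definition 1.** The *value function* is the solution $V\in\mathcal C$ of

$$V=\operatorname{cav}\big[x\mapsto S(x)+V((1-q)x)\big]. \tag{6}$$

A *supersolution* is a function $\Psi\in\mathcal C$ such that

$$\Psi(x)-\Psi((1-q)x)\ge S(x)\quad\text{for all }x\in[0,1]. \tag{7}$$

Let $K=\{x: V(x)=S(x)+V((1-q)x)\}$. A *ladder* is a closed set $L$ with $\{0,1\}\subseteq L\subseteq K$ such that $V$ is affine on each component of $[0,1]\setminus L$.

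**Lemma 1.** Equation (6) has a unique solution in $\mathcal C$, and it is the least supersolution. The set $K$ is a ladder.

**Definition 2.** The *ladder mechanism* $\boldsymbol\rho^L$ is the following public mechanism. Let $\pi_t=\mathbb P(s_t=g\mid m_{1:t})$. Let $x_1=\mu$ and $x_{t+1}=(1-q)\pi_t$ be the beliefs before each message.

- If $x_t\in L$, the principal sends "high" in both states.
- Otherwise, let $\ell<x_t<h$ be the nearest points of $L$, and put $\lambda=(x_t-\ell)/(h-\ell)$. He sends "high" with probability $\lambda h/x_t$ if $s_t=g$, and with probability $\lambda(1-h)/(1-x_t)$ if $s_t=b$. With the remaining probability he sends "low".

**Theorem 1.** In the model of Section 2, let $L$ be any ladder.

1. For every horizon $T$,
$$V(\mu)-V(G_{T+1})\ \le\ U_T(\boldsymbol\rho^L)\ \le\ U_T^*\ \le\ V(\mu), \tag{8}$$
and $V(G_{T+1})\le(1/q+1/c_{\min})\,\mu(1-q)^T$.
2. If $T=\infty$, then $\boldsymbol\rho^L$ solves (P) and $U^*_\infty=V(\mu)$. The beliefs satisfy $\pi_1\ge\pi_2\ge\cdots$, and a best response of type $c$ is $\tau_c=\min\{t:\pi_t<p(c)\}$.
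3. Suppose there are finitely many types, with thresholds $p_1<\dots<p_n$. Let $Q$ consist of $1$ and all numbers $p_i(1-q)^{-j}\le1$ with integer $j\ge0$. Then Algorithm 1 computes $V$ and a ladder in at most $|Q|$ rounds.

> **Algorithm 1.** Start with $x=0$, $V(0)=0$ and $L=\{0\}$. While $x<1$:
>
> 1. For each $z\in Q$ with $z>x$, compute
> $$\sigma_x(z)=\begin{cases}\dfrac{S(z)}{qz}, & (1-q)z\ge x,\\[2mm] \dfrac{S(z)+V((1-q)z)-V(x)}{z-x}, & (1-q)z<x.\end{cases}$$
> 2. Choose a maximizer $z$, and extend $V$ to $[x,z]$ with slope $\sigma_x(z)$.
> 3. Add $z$ to $L$ and set $x\leftarrow z$.

**Outline of the proof of Theorem 1.** Step 1 summarizes an arbitrary mechanism by a price schedule, constrained by the detector's option to wait one more period. Step 2 shows that this constraint makes every supersolution an upper bound. Step 3 shows that a ladder mechanism meets the bound, because its beliefs never rise.

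**Proof of Theorem 1.**

**Step 1.** Fix any mechanism and any horizon. For $y\ge0$ let $W(y)=\inf(H+y\alpha)$, where the infimum is over all strategies of the detector.

**Lemma 2.** The function $W$ is concave and nondecreasing, equals $\mu y$ on $[0,1/q]$, and satisfies

$$W(y)-W((1-q)y)\le\min\{1,\ q\mu y\}\quad\text{for all }y\ge0. \tag{9}$$

**Lemma 3.** There is a nonincreasing function $u:(0,\mu)\to[1/q,\infty)$ such that

$$W(y)=\int_0^\mu\min\{y,u(a)\}\,da,\qquad \int_{(1-q)x}^{x}u(a)\,da\le1\quad(0<x\le\mu). \tag{10}$$

Every best response of type $c$ satisfies

$$N\le\int_0^\mu\Big[u(a)-\frac{1-q}{q}\,1_{\{a<G_T\}}\Big]\,1_{\{u(a)\le y_c\}}\,da. \tag{11}$$

One can read $u(a)$ as the marginal price of lowering the false alarm probability at level $a$. By (2), the event $u(a)\le y_c$ has probability $S(1/(qu(a)))$. Dropping the negative term in (11) and averaging over types gives

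$$U_T(\boldsymbol\rho)\le\int_0^\mu u(a)\,S\Big(\frac1{q\,u(a)}\Big)\,da. \tag{12}$$

**Step 2.** Constraint (9) controls the right side of (12).

**Lemma 4.** For every supersolution $\Psi$ and every horizon, $U_T^*\le\Psi(\mu)$.

Taking $\Psi=V$ gives the last inequality in (8).

**Step 3.** We now evaluate the ladder mechanism.

**Lemma 5.** Under $\boldsymbol\rho^L$ the beliefs $\pi_t$ are nonincreasing, and

$$U_T(\boldsymbol\rho^L)\ge\mathbb E\sum_{t\le T}S(\pi_t)\ge V(\mu)-V(G_{T+1}).$$

If $T=\infty$, then $\tau_c$ is a best response of type $c$.

This completes (8). Since $S(x)\le x/p(c_{\min})$, the function $x\mapsto(1/q+1/c_{\min})x$ is a supersolution. By Lemma 1 it bounds $V$, which proves part 1. Part 2 follows from (8) and Lemma 5, because $V(0)=0$. Part 3 is the next lemma.

**Lemma 6.** With finitely many types, Algorithm 1 returns $V$ and a ladder in at most $|Q|$ rounds.

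This completes the proof of Theorem 1. ∎

## 5 Results and Discussion

**Feature 1: a closed form for rare jumps.** For $0<a\le1$ let $R(a)=\max_{a\le p\le1}S(p)/(qp)$. This is the best revenue from the buyer of Section 3.2 when the unit price is capped at $1/(qa)$. Put $\Phi(x)=\int_0^xR(a)\,da$. Then

$$(1-q)\,\Phi(\mu)\le V(\mu)\le\Phi(\mu). \tag{13}$$

For the upper bound, $R$ is bounded and nonincreasing, so $\Phi\in\mathcal C$. Also $\Phi(x)-\Phi((1-q)x)\ge qxR(x)\ge S(x)$, so $\Phi$ is a supersolution.

For the lower bound, let $p\ge a$. Concavity gives

$$S(p)\le V(p)-V((1-q)p)\le qp\,V'_+((1-q)a).$$

Hence $R(a)\le V'_+((1-q)a)$. Integrating gives $(1-q)\Phi(\mu)\le V((1-q)\mu)\le V(\mu)$.

**Feature 2: no gain from redesign.** Let $T=\infty$ and let each type use $\tau_c$. Suppose the detector is still silent after a period with $\pi_t=x$, where $S(x)>0$. Her threshold then has distribution function $\min\{S,S(x)\}/S(x)$, for which $V/S(x)$ is a supersolution.

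By Lemma 4, a new mechanism starting from the public belief $(1-q)x$ yields at most $V((1-q)x)/S(x)$. Continuing with $\boldsymbol\rho^L$ yields this amount by Lemma 5, because later beliefs never exceed $x$. So the mechanism remains optimal along the path of play, when evaluated at the public belief. For a known receiver and a fixed state, sequential optimality results appear in [13].

**Feature 3: when the mechanism of [1] remains optimal.** A time-based prioritized mechanism $(n_p,q_{n_p})$ always recommends silence in the good state. In the bad state it recommends silence with probability $1$ before $n_p$, with probability $q_{n_p}$ at $n_p$, and with probability $0$ afterwards.

Put $B_t=\sum_{l<t}(1-G_l)$. We index these mechanisms by the expected delay of an obedient detector,

$$\delta=B_{n_p}+q_{n_p}(1-G_{n_p})\in[0,B_{T+1}].$$

The endpoint $\delta=B_{T+1}$, which is infinite if $T=\infty$, stands for no information. Let $\boldsymbol\rho^c$ be the mechanism with

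$$\delta=\delta(c):=\min\Big\{B_{T+1},\ \min_{t\le T}\big(G_t/c+B_t\big)\Big\}. \tag{14}$$

Appendix G shows that $\delta(c)$ is the largest delay that type $c$ obeys. Thus $\boldsymbol\rho^c$ is the optimal mechanism of [1] for the known cost $c$.

**Theorem 2.**

1. Let $c^*\in(0,\infty]$ maximize $(1/q+1/c)F(c)$, and suppose $S$ is concave on $[p(c^*),1]$. Suppose also that $\delta(c^*)=G_t/c^*+B_t$ for some $t\le T$, which is automatic if $T=\infty$. Then
$$U_T^*-U_T(\boldsymbol\rho^{c^*})\le G_T\Big[\max_{0<c\le\infty}\big(1+\tfrac1c\big)F(c)-\big(1+\tfrac1{c^*}\big)F(c^*)\Big].$$
In particular, $\boldsymbol\rho^{c^*}$ is optimal if $T=\infty$, or if $c^*$ also maximizes $(1+1/c)F(c)$.
2. Suppose the support of $F$ has a largest point $\bar c$. Then $\boldsymbol\rho^{\bar c}$ solves (P) for all $\mu$, $q$ and $T$ if and only if
$$\big(1+\tfrac1c\big)F(c)\le1+\tfrac1{\bar c}\quad\text{for all }c>0. \tag{15}$$
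In that case $U_T^*=\sum_{t\le T}G_t+\delta(\bar c)$.

A point mass satisfies (15). Part 2 therefore recovers Theorem 1 of [1], including its formula for the value, for $\mu>0$ and $0<q<1$. Condition (15) also holds for every uniform distribution on an interval $[c_{\min},\bar c]$.

**Feature 4: how much the mechanisms of [1] can lose.**

**Theorem 3.** Let $T=\infty$, and let $M$ be the supremum of $U_\infty$ over time-based prioritized mechanisms. Then $U^*_\infty\le2M$. For every $\mu,q\in(0,1)$, there are two-point distributions for which $U^*_\infty/M$ is arbitrarily close to $2$.

For an example, take $\mu=q=1/2$. Let $c=1$ with probability $3/4$ and $c=1/62$ with probability $1/4$, so the thresholds are $2/3$ and $1/32$. Algorithm 1 returns

$$L=\{0,\tfrac1{32},\tfrac1{16},\tfrac18,\tfrac23,1\},$$

with successive slopes $16,8,4,3,\tfrac32$.

The belief is split between $2/3$ and $1/8$ until it lands on $1/8$, when the impatient type declares. It then falls to $1/32$ without news, and is held there until the jump is revealed.

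| Mechanism ($T=\infty$) | Principal's utility |
|---|---|
| Full information | $1$ |
| No information | $5/4$ |
| Best time-based prioritized | $3/2$ |
| Ladder (optimal) | $17/8$ |

The gain is present at finite horizons too. By (19) in Appendix H, time-based prioritized mechanisms yield at most $3/2$ for every $T$. By (8), the ladder mechanism yields at least $13/8$ for every $T\ge4$.

## 6 Conclusion

We studied the disclosure problem of [1] when the delay cost is private. At the infinite horizon, screening has no value, and a public mechanism with falling beliefs is optimal. At finite horizons the same mechanism has an exponentially small loss. Time-based prioritized mechanisms remain exactly optimal under the conditions of Theorem 2, but otherwise they can lose nearly half of the value. It remains open whether menus can strictly outperform public mechanisms at a finite horizon. By (8), any such gain is at most $V(G_{T+1})$.

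## Appendix A. Proof of Lemma 1

Functions in $\mathcal C$ are continuous, and $\mathcal C$ is complete under the distance $\sup_{x>0}|f(x)-\tilde f(x)|/x$. Define $\mathcal Bf=\operatorname{cav}[S+f((1-q)\,\cdot)]$.

The bracket is nonnegative, nondecreasing and bounded by a multiple of $x$. Its concave majorant obeys the same bound. It is largest at $1$, hence nondecreasing. So $\mathcal B$ maps $\mathcal C$ to itself.

The operator $\operatorname{cav}$ is monotone and commutes with adding linear functions. Therefore $\mathcal B$ is monotone and is a contraction with modulus $1-q$. It has a unique fixed point $V$, which is a supersolution. Any supersolution satisfies $\mathcal B\Psi\le\Psi$, so $V=\lim_n\mathcal B^n\Psi\le\Psi$.

Let $\varphi=S+V((1-q)\,\cdot)$. It is upper semicontinuous and $V\ge\varphi$ is continuous, so $K$ is closed. Upper semicontinuity also implies that every $x$ is a mixture of at most two points whose $\varphi$-values, with the same weights, average to $V(x)$. By concavity these points lie in $K$, and $V$ is affine between them. Hence $0,1\in K$, and $V$ is affine on each component of the complement of $K$. ∎

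## Appendix B. Proof of Lemma 2

As an infimum of nondecreasing affine functions, $W$ is concave and nondecreasing. Declaring at time $1$ gives $(\alpha,H)=(\mu,0)$, so $W(y)\le\mu y$.

Every strategy has $\alpha\le\mu$ and $H\ge(\mu-\alpha)/q$. For $y\le1/q$ this gives $H+y\alpha\ge\mu y$, so $W(y)=\mu y$ there. By concavity all slopes of $W$ are at most $\mu$. This proves the bound $q\mu y$ in (9), and hence all of (9) for $y\le1/q$.

Now let $y\ge1/q$ and take any strategy. Consider the strategy that behaves identically up to $\tau$ but declares at $\tau'=\min\{\tau+1,T+1\}$, ignoring the extra message. By the Markov property,

$$\alpha'=\sum_{t<T}\mathbb P(\tau=t,\ \theta>t+1)\le(1-q)\alpha.$$

The delay grows by at most one, and only when $\theta\le\tau$. So $D'\le D+1-\alpha$. Therefore

$$\begin{aligned}H'+y\alpha'&=D'+\frac\mu q+\Big(y-\frac1q\Big)\alpha'\\&\le D+1-\alpha+\frac\mu q+\Big(y-\frac1q\Big)(1-q)\alpha\\&=1+H+(1-q)y\,\alpha.\end{aligned}$$

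Taking the infimum over the original strategy gives $W(y)\le1+W((1-q)y)$. ∎

## Appendix C. Proof of Lemma 3

The right derivative $W'_+$ is nonincreasing and right-continuous, and it equals $\mu$ on $[0,1/q)$. By (9) and concavity, $W'_+(y)\le1/(qy)$.

Define $u(a)=\sup\{y:W'_+(y)>a\}$. This function is finite, nonincreasing and at least $1/q$. Moreover $u(a)>y$ if and only if $a<W'_+(y)$. Hence $W'_+(y)=\int_0^\mu1_{\{u(a)>y\}}\,da$, and integrating in $y$ gives the first part of (10).

It follows that $W(y)\le yx+\int_x^\mu u$ for $0<x\le\mu$, with equality if $x<\mu$ and $y=u(x)$. Choose $y=u((1-q)x)$. Then (9) gives

$$\int_{(1-q)x}^\mu u=W(y)-(1-q)yx\le1+W((1-q)y)-(1-q)yx\le1+\int_x^\mu u.$$

This is the second part of (10).

Take a best response of type $c$. By (5), $H+y_c\alpha=W(y_c)$, while $H+y\alpha\ge W(y)$ for all $y$. Hence $\alpha\ge a_c:=W'_+(y_c)$.

For finite $T$, we have $G_T-g_T=\mathbb P(\tau\le T<\theta)\le\alpha$. So $g_T\ge(G_T-\alpha)^+$, and this also holds for $T=\infty$. By (4),

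$$N\le W(y_c)-y_c\alpha-\frac{1-q}{q}(G_T-\alpha)^+.$$

The right side decreases in $\alpha$, because $y_c>(1-q)/q$. We may therefore replace $\alpha$ by $a_c$. Since $\{u>y_c\}=(0,a_c)$, the result is the right side of (11). ∎

## Appendix D. Proof of Lemma 4

For $f\in\mathcal C$ define

$$I(f)=\int_0^\mu u(a)\Big[f\Big(\frac1{qu(a)}\Big)-f\Big(\frac{1-q}{qu(a)}\Big)\Big]da.$$

By (7) and (12), $U_T(\boldsymbol\rho)\le I(\Psi)$.

For $z\in(0,1]$, let $f_z(x)=\min\{x,z\}$ and $y=1/(qz)$. Then

$$u\,f_z\Big(\frac1{qu}\Big)=z\min\{y,u\},\qquad u\,f_z\Big(\frac{1-q}{qu}\Big)=z\min\{(1-q)y,u\}.$$

By (10) and (9),

$$I(f_z)=z\big[W(y)-W((1-q)y)\big]\le z\min\{1,\mu/z\}=f_z(\mu).$$

Let $\nu$ be the nonnegative measure on $(0,1]$ with $\nu((x,1])=\Psi'_+(x)$ for $0\le x<1$. Then $\Psi=\int f_z\,\nu(dz)$. All integrands are nonnegative, so Tonelli's theorem gives $I(\Psi)=\int I(f_z)\,\nu(dz)\le\Psi(\mu)$. ∎

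## Appendix E. Proof of Lemma 5

**Beliefs.** If $x_t\in L$, then $\pi_t=x_t$. Otherwise $x_t=\lambda h+(1-\lambda)\ell$, so the probabilities in Definition 2 lie in $[0,1]$. By Bayes' rule, $\pi_t=h$ with probability $\lambda$ and $\pi_t=\ell$ otherwise.

Thus $\pi_t\in L$ always. Since $x_{t+1}\le\pi_t$, the nearest point of $L$ at or above $x_{t+1}$ is at most $\pi_t$. Hence $\pi_{t+1}\le\pi_t$.

**Payoff.** Because $L$ is a ladder,

$$V(x_t)=\mathbb E[V(\pi_t)\mid m_{1:t-1}],\qquad V(\pi_t)=S(\pi_t)+V(x_{t+1}).$$

For finite $T$ we have $\mathbb E x_{T+1}=G_{T+1}$. Telescoping and Jensen's inequality give

$$\mathbb E\sum_{t\le T}S(\pi_t)=V(\mu)-\mathbb E\,V(x_{T+1})\ge V(\mu)-V(G_{T+1}).$$

Letting $T\to\infty$ covers the infinite horizon.

**Best responses.** In a public mechanism, $g_t=\mathbb E[\pi_t1_{\{\tau>t\}}]$. By (3), the expected cost of type $c$ is

$$\mu+\mathbb E\sum_{t<\tau}\big[c(1-\pi_t)-r_t\pi_t\big],$$

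where $r_t=q$ for $t<T$ and $r_T=1$. The negative terms have an integrable sum, since $\mathbb E\pi_t=G_t$. The summands with $t<\tau_c$ are nonpositive.

If $T=\infty$, the summands with $t\ge\tau_c$ are positive, because $\pi_t$ is nonincreasing. So $\tau_c$ minimizes the sum on every path. This is the monotone case of optimal stopping [18].

If $T<\infty$, there are finitely many pure stopping rules, so a best response $\tau$ can be chosen measurably in $c$. Then $\max\{\tau,\min\{\tau_c,T+1\}\}$ is also a best response, since it adds only nonpositive terms.

In both cases type $c$ has a best response with $N\ge\mathbb E\sum_{t\le T}1_{\{\pi_t\ge p(c)\}}$. Averaging over $c$ finishes the proof. ∎

## Appendix F. Proof of Lemma 6

Call $x\in(0,1)$ a *kink* if $V$ is not affine on any neighborhood of $x$. By Lemma 1, every kink lies in $K$.

No point of $(0,p_1)$ lies in $K$. At such a point we would have $V(x)=V((1-q)x)$. Then $V$ would be constant on $[(1-q)x,1]$, contradicting $V(1)\ge1+V(1-q)$.

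If $x$ is a kink, then either $x$ is a threshold or $(1-q)x$ is a kink. Otherwise $\varphi=S+V((1-q)\,\cdot)$ is affine near $x$. In that case $V-\varphi$ is concave and nonnegative near $x$ and vanishes at $x$. It therefore vanishes near $x$, a contradiction.

Iterating, and using that there are no kinks below $p_1$, shows that every kink lies in $Q$.

Suppose the algorithm has computed $V$ correctly on $[0,x]$, and let $v=V'_+(x)$. For $z>x$, concavity and (7) give

$$\begin{aligned}S(z)&\le V(z)-V((1-q)z)\le v\,qz &&\text{if }(1-q)z\ge x,\\ S(z)+V((1-q)z)-V(x)&\le V(z)-V(x)\le v\,(z-x) &&\text{if }(1-q)z<x.\end{aligned}$$

So $\sigma_x(z)\le v$. Equality holds exactly when $z\in K$ and $V$ has slope $v$ throughout $[x,z]$.

The first kink after $x$, or $1$ if there is none, lies in $Q$ and gives equality. Hence every maximizer gives equality, and the round is correct. Each round adds a new point of $Q$, so the algorithm stops within $|Q|$ rounds with a ladder. ∎

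## Appendix G. Proof of Theorem 2

**Best responses.** Fix a time-based prioritized mechanism with delay $\delta$. A recommendation to declare reveals the bad state, so every best response follows it at once. The remaining pure strategies are of two kinds.

- She may *obey*. This costs $c\delta$ and gives $N=\sum_{t\le T}G_t+\delta$.
- She may set a *deadline* $t\le T$, at which she declares if she has not yet been told to. This costs
$$G_t+c\min\{B_t,\delta\}. \tag{16}$$

Hence obedience is a best response if and only if $\delta\le\delta(c)$. Note that $\delta(c)$ is nonincreasing in $c$.

**A lower bound.** Fix $\hat c\in(0,\infty]$, and let $k$ be the first $t$ with $G_t\le p(\hat c)$. The sequence $G_t/\hat c+B_t$ has increments $1-G_t/p(\hat c)$. It therefore decreases strictly until $k$ and is minimized there.

Suppose $\delta(\hat c)=G_t/\hat c+B_t$ for some $t\le T$. Then $k\le T$, since otherwise every such term would exceed $B_{T+1}$. So $\delta(\hat c)=G_k/\hat c+B_k$, and $\boldsymbol\rho^{\hat c}$ never recommends declaring before $k$.

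Types $c\le\hat c$ obey, and for them $N=k-1+\sum_{t=k}^TG_t+G_k/\hat c$. For any other type, (16) does not increase from $t$ to $t+1$ when $t<k$ and $G_t\ge p(c)$. She therefore has a best response that is silent in all those periods. Averaging over types gives

$$U_T(\boldsymbol\rho^{\hat c})\ge\sum_{t<k}S(G_t)+F(\hat c)\Big(\sum_{t=k}^TG_t+\frac{G_k}{\hat c}\Big). \tag{17}$$

**An upper bound.** Let $\bar S=\operatorname{cav}S$. Take any mechanism and average (11) over types.

For $a<G_T$, write $u(a)=1/q+1/c'$ with $c'\in(0,\infty]$. The averaged integrand is then $(1+1/c')F(c')$.

For $t<T$, let $\lambda_0+\lambda_1x$ be a supporting line of $\bar S$ at $G_t$. Since $\bar S(0)=0$, we have $\lambda_0\ge0$. By (10),

$$\int_{G_{t+1}}^{G_t}u\,S\Big(\frac1{qu}\Big)\,da\le\lambda_0\int_{G_{t+1}}^{G_t}u\,da+\lambda_1G_t\le\bar S(G_t).$$

Adding the pieces gives

$$U_T^*\le\sum_{t<T}\bar S(G_t)+G_T\max_c\big(1+\tfrac1c\big)F(c). \tag{18}$$

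**Part 1.** The point $p^*=p(c^*)$ maximizes $S(p)/p$. Together with the concavity assumption, this gives $\bar S=S$ on $[p^*,1]$ and $\bar S(x)=F(c^*)x/p^*$ on $[0,p^*]$.

Take $\hat c=c^*$. For $t<k$ we have $S(G_t)=\bar S(G_t)$. For $t\ge k$,

$$\bar S(G_t)=F(c^*)\Big(G_t+\frac{G_t-G_{t+1}}{c^*}\Big).$$

So the right side of (17) equals $\sum_{t<T}\bar S(G_t)+G_T(1+1/c^*)F(c^*)$. Subtracting this from (18) proves part 1.

**Part 2.** Assume (15), so that $\bar c$ maximizes $(1+1/c)F(c)$. Adding $(1/q-1)F(c)$ shows that it also maximizes $(1/q+1/c)F(c)$. Moreover $S=1$ on $[p(\bar c),1]$. All types obey $\boldsymbol\rho^{\bar c}$, so it yields the stated value.

If the minimum defining $\delta(\bar c)$ is attained at some $t\le T$, part 1 shows that $\boldsymbol\rho^{\bar c}$ is optimal. Otherwise $T$ is finite and $\delta(\bar c)=B_{T+1}$. The value is then $T$, the largest possible.

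Conversely, suppose some $c$ violates (15). Take $T=1$ and $\mu=c/(1+c)$, so that $\delta(c)=\mu/c$. Then

$$U_1(\boldsymbol\rho^c)\ge\mu\big(1+\tfrac1c\big)F(c)>\mu\big(1+\tfrac1{\bar c}\big)\ge U_1(\boldsymbol\rho^{\bar c}).$$

So $\boldsymbol\rho^{\bar c}$ is not optimal. ∎

## Appendix H. Proof of Theorem 3

**The bound.** Under no information, type $c$ may stay silent while $G_t\ge p(c)$. Hence $M\ge\sum_tS(G_t)$.

Next, choose $\hat c$ so that $p(\hat c)\ge\mu$ attains $R(\mu)$. Then $k=1$ in (17), which gives $M\ge\mu R(\mu)$. It therefore suffices to construct a supersolution $\Psi$ with

$$\Psi(\mu)\le\sum_tS(G_t)+\mu R(\mu).$$

For $0<p\le\mu$, let $n=n(p)\ge1$ be the number of times $t$ with $G_t\ge p$. Put $\beta=G_{n+1}/p<1$, and define

$$w_p(x)=\min_{0\le j\le n}\Big\{j+\frac{(1-q)^jx}{qp}\Big\},\qquad \Psi_p(x)=w_p(x)+\frac{(1-\beta)x}{q\mu}.$$

Then $\Psi_p\in\mathcal C$, and all its slopes are at least $1/(q\mu)$. Taking $j=n$ gives $\Psi_p(\mu)\le n+1/q$.

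For $x\ge p$, the term $j=1$ is at most the term $j=0$. The minimum is then attained at some $j\ge1$, which gives $w_p(x)\ge1+w_p((1-q)x)$. Consequently

$$\Psi_p(x)-\Psi_p((1-q)x)\ge\max\{1_{\{x\ge p\}},\ x/\mu\}.$$

Now define

$$\Psi(x)=\mathbb E\big[\Psi_{p(c)}(x)\,1_{\{p(c)\le\mu\}}\big]+\Big(R(\mu)-\frac{S(\mu)}{q\mu}\Big)x.$$

The last coefficient is nonnegative and $c\ge c_{\min}$, so $\Psi\in\mathcal C$. For $x\le\mu$, the difference $\Psi(x)-\Psi((1-q)x)$ is at least $S(x)$. For $x>\mu$, it is at least $qxR(\mu)\ge S(x)$. So $\Psi$ is a supersolution.

Finally, $\mathbb E[n(p(c))1_{\{p(c)\le\mu\}}]=\sum_tS(G_t)$, which gives the required bound on $\Psi(\mu)$. By Lemma 4, $U^*_\infty\le2M$.

**Sharpness.** Consider two types. The first has cost $c_H$, threshold $p_H\in(\mu,1)$ and probability $1-\varepsilon$. The second has cost $c_L$, threshold $G_n$ and probability $\varepsilon$. Put $A=\mu/(qp_H)=\mu/q+\mu/c_H$.

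We claim that, at any horizon, every time-based prioritized mechanism satisfies

$$U_T(\boldsymbol\rho)\le\max\{A,\ \varepsilon(n-1+1/q)\}. \tag{19}$$

If $\delta\le\mu/c_H$, then both types have $N\le\mu/q+\delta\le A$.

If $\delta>\mu/c_H$, obedience costs the first type more than $\mu$. By (16) and $\mu<p_H$, so does every deadline $t\ge2$. She therefore declares at time $1$. For the second type, (4), (5) and $n-1$ applications of (9) give

$$N\le W(y_{c_L})\le n-1+\mu(1-q)^{n-1}y_{c_L}=n-1+1/q.$$

This proves (19). With $\varepsilon=A/n$ and $n$ large, it yields $M\le A(1+1/(qn))$.

Now let $2\le j\le n$. Iterating (7) for $V$ gives $V(G_j)\ge\varepsilon(n-j+1)$. Also by (7), the chord of $V$ over $[(1-q)p_H,p_H]$ has slope at least $1/(qp_H)$. Both endpoints of $[G_j,\mu]$ lie to the left of the corresponding endpoints of that interval. By concavity, the chord over $[G_j,\mu]$ is at least as steep. Hence

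$$V(\mu)\ge\frac{A(n-j+1)}{n}+A\big(1-(1-q)^{j-1}\big).$$

Take $j=\lceil\sqrt n\,\rceil$ and let $n\to\infty$. The right side tends to $2A$, so $U^*_\infty/M\to2$. ∎
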